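\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem*{known}{Theorem A}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\nt}[1]{\|#1\|_2}
\newcommand{\nF}[1]{\|#1\|_F}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fl}{\mathrm{fl}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{A note on sharp error bounds for Pythagorean classical Gram--Schmidt}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For an $m\times n$ matrix whose condition number $\kappa$ is not too large, classical
Gram--Schmidt with a Cholesky-like diagonal (CGS--P) is known to have relative normal
equations error $O(mn^2u)$ and loss of orthogonality $O(mn^2u\kappa^2)$, to first order
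in the unit roundoff $u$. We show that, if sums of the same kind are evaluated in a
common order, $mn^2$ can be replaced by an explicit function $c$ of the summation trees.
It is always $O(m\sqrt n)$, and it is of order $n\log(2m/n)$ for pairwise summation.
The bounds neglect no terms, are invariant under column scaling, and hold when
$cu\le 1/20$ and $2cu\kappa^2\le1$.

If $n\ge3$ and the long and short sums use the same scheme, then for every summation tree
both bounds and the restriction on $\kappa$ are optimal, up to absolute constants, in the
standard model of rounding. For recursive summation we also attain them in IEEE
arithmetic on a family of matrices. Without a restriction on $\kappa$, CGS--P may finish
normally with a normal equations error of order one. A small shift in the formula for
the diagonal removes that restriction.
\end{abstract}

\vspace{2ex}

The classical Gram--Schmidt process factors $A\in\mathbb R^{m\times n}$, $m\ge n\ge2$,
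as $A=QR$. In exact arithmetic, and for $A$ of full rank, $Q^TQ=I$ and $R$ is upper
triangular. Giraud et al.\ \cite{Gir05} related the computed loss of orthogonality to the
error in $R^TR=A^TA$. Smoktunowicz, Barlow and Langou \cite{SBL06} showed that this
argument needs the diagonal of $R$ to be obtained from the Pythagorean identity, and
they named the resulting algorithm CGS--P. Their analysis has dimension factor $mn^2$.

Later work treats block versions \cite{CLR21,CLMO24}, with dimension factors left as
unspecified polynomials, and non-standard inner products \cite{RTSK12}, with a factor
$m^{3/2}n$ (see \cite[Theorem 6.2]{LL14}). For the related CholeskyQR algorithm,
Yamamoto et al.\ \cite{YNYF15} obtain a factor of order $mn$. This note determines the
true order of the factor for CGS--P, and shows how to dispense with the assumption on the
condition number.

We write $a_k$ and $q_k$ for the columns of $A$ and $Q$, $A_k$ and $Q_k$ for their first
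$k$ columns, and $R_k$ for the leading $k\times k$ block of $R=(r_{ij})$. The vector of
ones is $\one$. The algorithm below contains shifts $t_k\ge0$. It is CGS--P when they all
vanish, which we assume except in Theorem~\ref{thm:shift} and where the appendix says
otherwise.

\begin{algorithm}[CGS--P with optional shifts]\label{alg}\mbox{}
\begin{tabbing}
$r_{11}=\psi_1=(a_1^Ta_1+t_1)^{1/2}$; \ \textbf{if} $\psi_1=0$, break down; \
$q_1=a_1/r_{11}$;\\
\textbf{for} \= $k=2:n$\\
\> $s_k=Q_{k-1}^Ta_k$; \quad $y_k=Q_{k-1}s_k$; \quad $v_k=a_k-y_k$;\\
\> $\psi_k=(a_k^Ta_k+t_k)^{1/2}$; \quad $\phi_k=(s_k^Ts_k)^{1/2}$;\\
\> \textbf{if} $\psi_k\le\phi_k$, break down;\\
\> $R(1:k-1,k)=s_k$; \quad $r_{kk}=(\psi_k-\phi_k)^{1/2}(\psi_k+\phi_k)^{1/2}$;\\
\> $q_k=v_k/r_{kk}$;\\
\textbf{end}
\end{tabbing}
\end{algorithm}

All symbols refer to computed quantities. We use the standard model, in which each
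arithmetic operation and each square root returns its exact result multiplied by
\begin{equation}\label{eq:model}
1+\delta,\qquad |\delta|\le u .
\end{equation}
Underflow and overflow are excluded. For comparison, here is the case $k=n$ of the
result to be improved.

\begin{known}[{\cite[Theorem 1]{SBL06}}]
Let $c_1=2\sqrt2\,mn+2\sqrt n$, $c_2=3.5mn^2-1.5mn+16n$ and $c_4=c_2+2c_1$. If CGS--P
produces an $R$ with $c_4u\,\kappa_2(R)^2<1$, then, up to terms of order $u^2$,
\begin{gather*}
\nt{QR-A}\le c_1u\nt A,\qquad \nt{R^TR-A^TA}\le c_2u\nt A^2,\\
\bigl|\nt R-\nt A\bigr|\le\tfrac12c_2u\nt A,\qquad
\nt{I-Q^TQ}\le c_4u\,\kappa_2(R)^2,\qquad \nt Q\le\sqrt2 .
\end{gather*}
\end{known}

An order of summation is described by a binary tree with one leaf for each term. We
identify a node with the set $S$ of leaves below it, and we count the leaves themselves
as nodes. We assume that all inner products of length $m$ follow one tree $T$ with $m$
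leaves. We also assume that the short sums, namely $s_k^Ts_k$ and the entries of $y_k$,
follow one tree $T'$ with $n$ leaves after being padded with zeros.
Remark~\ref{rem:orders} covers unrelated orders.

Define
\begin{equation}\label{eq:w}
w(T,p)=\max_{|L|\le p}\ \sum_{S\in T}|S\cap L|^{1/2},
\end{equation}
where $L$ ranges over sets of leaves, and put
\begin{equation}\label{eq:c}
w=w(T,n),\qquad w'=w(T',n)=\sum_{S\in T'}|S|^{1/2},\qquad c=4w+14w'+40 .
\end{equation}
For all trees, $w\le2m\sqrt n$ and $w'\le2n^{3/2}$; see Remark~\ref{rem:values}.
Our replacement for Theorem~A is the following.

\begin{thm}\label{thm:main}
Let $cu\le1/20$ and let $A$ have full column rank. Let $D$ be any positive diagonal
matrix with $\nt{AD^{-1}}=1$, for instance $D=\nt AI$, and put
$\kappa=\kappa_2(AD^{-1})$. If
\begin{equation}\label{eq:hyp}
2cu\kappa^2\le1,
\end{equation}
then CGS--P does not break down, and
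\begin{align}
\nF{(QR-A)D^{-1}}&\le3w'u,\label{eq:res}\\
\nt{D^{-1}(R^TR-A^TA)D^{-1}}&\le cu,\label{eq:neq}\\
\bigl|\nt{RD^{-1}}-1\bigr|&\le cu,\label{eq:nR}\\
\nt{I-Q^TQ}&\le2cu\kappa^2,\label{eq:loo}\\
\nt Q&\le\sqrt2.\label{eq:nQ}
\end{align}
If CGS--P is known to have finished, the same implication holds with
$\kappa=\kappa_2(RD^{-1})$.
\end{thm}

The factor in \eqref{eq:neq}--\eqref{eq:loo} thus drops from $mn^2$ to at most order
$m\sqrt n$, and the residual bound \eqref{eq:res} no longer involves $m$. There are no
neglected terms, and the hypothesis can be imposed on $A$, with the best column scaling,
before the computation starts. The theorem also applies to each $A_k$, $k\ge2$, since
the first $k$ steps do not use the other columns. The gain is in the order of growth; we
have not minimized the numerical constants.

The next theorem shows that $w$ is the right quantity for every tree.

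\begin{thm}\label{thm:lower}
Let $m\ge n\ge3$, let $T$ and $T'$ be any trees with $cu\le1/20$, and let $K\ge8$. There
are a real matrix $A$ with $\kappa_2(A)\le K$ and rounding errors obeying
\eqref{eq:model} for which CGS--P either breaks down or returns factors with
\[
\nt{R^TR-A^TA}\ge\frac{wu}{31}\nt A^2,\qquad \nt{I-Q^TQ}\ge\frac{wuK^2}{2304}.
\]
Breakdown occurs if $wuK^2\ge2304$. It does not occur if $2cuK^2\le1$.
\end{thm}

Whenever $w'=O(w)$, we have $c=O(w)$. Then \eqref{eq:hyp}, \eqref{eq:neq} and
\eqref{eq:loo} are all optimal in the model \eqref{eq:model}, up to absolute constants.
This includes the case in which the short sums use the same scheme as the long ones,
meaning that $T'$ arises from $T$ by deleting leaves. Indeed, the nodes of $T'$ are then
among the sets $S\cap L$ for a fixed $L$, so $w'\le w$.

By Theorem~\ref{thm:lower}, the restriction \eqref{eq:hyp} can be removed only by
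changing the algorithm. One more addition per column is enough. The idea of a shift
comes from shifted CholeskyQR \cite{FKNYY20}, where its size is of order $mnu\nt A^2$.

\begin{thm}\label{thm:shift}
Let $cu\le1/20$ and let $A$ have any rank. Choose shifts $t_k>0$ such that
$D=(2cu)^{-1/2}\operatorname{diag}(t_k^{1/2})$ satisfies $\nt{AD^{-1}}\le1$. Then
Algorithm~\ref{alg} does not break down, \eqref{eq:res} holds, and
\begin{gather*}
\nt{D^{-1}(R^TR-A^TA)D^{-1}}\le3cu,\qquad \nt Q\le1,\\
\nt{I-Q^TQ}\le\frac{3cu}{\smin(AD^{-1})^2+cu}.
\end{gather*}
\end{thm}

For $A\ne0$, the choice $t_k=2cu\nt A^2$ gives $D=\nt AI$. The residual and normal
equations bounds of Theorem~\ref{thm:main} then hold, within a factor 3, whatever the
rank or condition number. Positive shifts $t_k\ge2cun\nt{a_k}^2$ are also admissible,
and they require knowledge of the current column only.

The three theorems are proved in the appendix.

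\begin{remark}\label{rem:values}
The leaves contribute at most $n$ to \eqref{eq:w}, and each of the $m-1$ other nodes
contributes at most $\sqrt n$. Hence $w\le2m\sqrt n$, and likewise $w'\le2n^{3/2}$.

For recursive summation the internal nodes are $\{1,\dots,i\}$, $2\le i\le m$, so
\[
w=n+\sum_{i=2}^m\min(i,n)^{1/2}\ge\tfrac23m\sqrt n .
\]
For pairwise summation, take $m$ and $n$ to be powers of two. A level with $2^j$ nodes
contributes at most $\min\{(2^jn)^{1/2},n\}$, and equally spaced leaves give equality on
all levels. Therefore
\[
n\log_2(2m/n)\le w\le n\log_2(2m/n)+2.5n,\qquad w'\le3.5n .
\]
For other dimensions, the orders of magnitude follow by padding and monotonicity. The
optimal factor is thus of order $m\sqrt n$ for recursive summation and
$n\log_2(2m/n)$ for pairwise summation.
\end{remark}

\begin{remark}\label{rem:orders}
If every sum is evaluated in an order of its own, Theorems~\ref{thm:main} and
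\ref{thm:shift} remain true with $w=mn$ and $w'=n^2$. This still saves a factor of order
$n$ over $c_2$ and $c_4$. The appendix indicates the one step that changes.
\end{remark}

Theorem~\ref{thm:lower} chooses the rounding errors freely within the model. The two
examples below use actual IEEE single or double precision, with rounding to nearest and
recursive summation in the natural order. Both are verified by hand. As in L\"auchli's
example \cite{Lau61}, they rely on terms that are lost in a sum. We use the fact that a
normalized floating point number $x$ is at distance at least $u|x|$ from its neighbours.

\begin{example}[The factor $m\sqrt n$ is attained]\label{ex:sharp}
Let $p\ge4$ be a power of 4, $n=p+1$ and $m\ge3n$, with $m\sqrt n\ge3000$ and
$cu\le1/20$. Let $H$ be the Sylvester--Hadamard matrix of order $p$, so that $H=H^T$,
$H^2=pI$ and $H\one=pe_1$. The matrices $\Pi_\pm=(I\pm H/\sqrt p)/2$ are complementary
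orthogonal projectors, and their entries are nonzero multiples of $1/(2\sqrt p)$.

Put $z=\one/\sqrt p$ and $\ell=m-2p-1\ge m/3$. Let $\eta$ be a power of two with
$u/(16\sqrt p)\le\eta^2\le u/(8\sqrt p)$, and set
\[
A=\begin{pmatrix}\Pi_+&\Pi_+z\\ \eta\one_\ell\one_p^T&0\\ \Pi_-&\Pi_-z\\0&\epsilon
\end{pmatrix},\qquad \lambda=\ell p\eta^2 .
\]
Then $54u\le m\sqrt n\,u/54\le\lambda\le1$. We take $\epsilon$ to be either zero or a
power of two with $\lambda\le\epsilon^2\le1$. The eigenvalues of $A^TA$ are $1$ and
those of $\left(\begin{smallmatrix}1+\lambda&1\\1&1+\epsilon^2\end{smallmatrix}\right)$,
which lie on either side of $1$. The trace and determinant of this matrix give
\[
\nt A^2\le4,\qquad \kappa_2(A)^2\le16/(\lambda+\epsilon^2).
\]

Consider the computed value of $a_i^Ta_j$ for $i,j\le p$. Over the first $p$ rows the
partial sums are multiples of $1/(4p)$ of modulus at most 1, so they are exact. They
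reach $(\Pi_+)_{ij}$, whose neighbours are at distance at least $u/(2\sqrt p)$. Each of
the next $\ell$ terms $\eta^2$ is therefore lost. The remaining rows add $(\Pi_-)_{ij}$
exactly, and the result is the $(i,j)$ entry of $I$. By induction $Q_p=A_p$ and $R_p=I$.
Since $A_p^TA_p=I+\lambda zz^T$,
\[
\nt{R_p^TR_p-A_p^TA_p}=\lambda\ge m\sqrt n\,u/54 .
\]

The entries of $\Pi_\pm z=(z\pm e_1)/2$ are also multiples of $1/(2\sqrt p)$. In the last
step $s_n=z$, $\phi_n=1$ and $v_n=(0;-\eta\sqrt p\,\one;0;\epsilon)$ are computed
exactly, so $\nt{v_n}^2=\lambda+\epsilon^2$. If $\epsilon=0$, then $\psi_n=1$, and CGS--P
breaks down although $\kappa_2(A)^2\le864/(m\sqrt n\,u)$. Otherwise
$0<\psi_n^2-1\le\epsilon^2+7u$ and $r_{nn}^2\le(1+u)^8(\epsilon^2+7u)$, which gives
\[
\nt{q_n}^2-1\ge\frac{(1-10u)(\lambda+\epsilon^2)}{\epsilon^2+7u}-1
\ge\frac{\lambda-27u}{\epsilon^2+7u}\ge\frac{\lambda}{3\epsilon^2}
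\ge\frac{\lambda}{48}\kappa_2(A)^2 .
\]
So \eqref{eq:hyp}, \eqref{eq:neq} and \eqref{eq:loo} have the correct order on this
family.
\end{example}

A Cholesky factorization that runs to completion has a small backward error
\cite[Chapter 10]{Hig02}. The second example shows that CGS--P does not share this
property.

\begin{example}[Completion is not enough]\label{ex:fail}
Let $\eta$ be a power of two with $u/4\le\eta^2\le u/2$, and let $n$ be the least integer
with $1.3^{n-2}\eta\ge4/u$. In double precision $n=219$. Take $m=n+1$,
$f=e_n+e_{n+1}$ and
\[
a_1=e_1+\eta f,\qquad a_k=4e_{k-1}+3e_k\ \ (1<k<n),\qquad a_n=e_{n-1}+e_n-e_{n+1}.
\]
The row and column sums of $|A|$ give $\nt A\le7$. If $\nt{Ax}=1$, the last two rows give
$|x_1|\le1/\eta$ and $|x_n|\le1$. The first $n-2$ rows give
$(4-3)\nt{(x_2,\dots,x_{n-1})}\le1+|x_1|$. Hence $\nt x\le3/\eta$ and
$\kappa_2(A)\le42u^{-1/2}$.

The first step yields $r_{11}=1$ and $q_1=a_1$. For $1<k<n$ we obtain $s_k=4e_{k-1}$,
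$\psi_k=5$, $\phi_k=4$ and $r_{kk}=3$ exactly. Thus, for $k<n$,
\[
q_k=e_k+\beta_kf,\qquad \beta_1=\eta,\qquad \beta_k=\fl(-4\beta_{k-1}/3).
\]
It follows that $|\beta_{n-1}|\ge4/u$, so $\fl(1+\beta_{n-1})=\beta_{n-1}$. Every
computed inner product $q_k^Ta_n$ is then zero, and the last step finishes with $s_n=0$.
Consequently $(R^TR)_{n-1,n}=0$, whereas $a_{n-1}^Ta_n=3$, and
\[
\nt{R^TR-A^TA}\ge3\ge\nt A^2/17 .
\]
With the shifts $t_k=2cu\nt A^2$, Theorem~\ref{thm:shift} bounds the same error by
$3cu\nt A^2$.
\end{example}

\section*{Conclusion}

For common summation orders with $w'=O(w)$, the dimension factor in the normal equations
error, in the loss of orthogonality, and in the breakdown threshold of CGS--P is
$w(T,n)$, up to absolute constants. This holds for every tree in the standard model, and
for recursive summation the same order is reached in IEEE arithmetic. Beyond the
threshold the algorithm can fail without breaking down, but a shifted diagonal restores
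the backward error bounds for matrices of any rank. We make no claim that the residual
bound \eqref{eq:res} is optimal.

\section*{Appendix. Proofs of Theorems \ref{thm:main}--\ref{thm:shift}}

Let $h$ and $h'$ be the heights of $T$ and $T'$. Choosing $L$ in \eqref{eq:w} to contain
a deepest leaf gives $h+1\le w$ and $h'+1\le w'$. The leaves and the root give
$w'\ge n+\sqrt n\ge2\sqrt n$. From $cu\le1/20$ we get $wu\le1/80$ and $w'u\le1/280$, so
\[
(1+u)^h\le1.02,\qquad (1+u)^{h'}\le1.02,\qquad (1-u)^h\ge0.98 .
\]

We need three lemmas. The first is \cite[Lemma 2.3]{HI22}, with the rounding of the
products placed at the leaves; see also \cite[\S4.2]{Hig02}.

\begin{lem}\label{lem:sum}
Let $x^Ty$ be evaluated along a tree. Let $z_S=\sum_{i\in S}x_iy_i$ be the exact partial
sum at the node $S$, and let $\delta_S$ be the relative error committed there. Then
\[
\fl(x^Ty)-x^Ty=\sum_S\delta_Sz_S\prod_{S'\supsetneq S}(1+\delta_{S'}).
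\]
\end{lem}

\begin{proof}
The accumulated error at a leaf is $e_S=\delta_Sz_S$. At a node with children $S_1$ and
$S_2$ it is $e_S=(e_{S_1}+e_{S_2})(1+\delta_S)+\delta_Sz_S$. Expand this recurrence from
the root.
\end{proof}

For a matrix product the partial sums form the matrices $X_S^TY_S$, where $X_S$ consists
of the rows of $X$ indexed by $S$. Their squared Frobenius norms appear in the
mean-square analysis of Sao et al.\ \cite{Sao26}. For the worst case we need the sum of
the norms themselves, and the second lemma finds its maximum. The random set in the proof
is Madow's systematic sample \cite{Mad49}.

\begin{lem}\label{lem:tree}
If $X$ and $Y$ have $m$ rows and at most $n$ columns, then
\[
\sum_{S\in T}\nF{X_S^TY_S}\le w\,\nt X\nt Y .
\]
Equality holds when $X=Y$ consists of the coordinate vectors of a maximizing set in
\eqref{eq:w}.
\end{lem}

\begin{proof}
The last statement is immediate. For the inequality, assume $\nt X=\nt Y=1$ and put
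$P=(XX^T+YY^T)/2$. Then $0\preceq P\preceq I$ and $\tr P\le n$. For a node $S$, let
$M=X_SX_S^T$ and $N=Y_SY_S^T$. Since $\nF{M-N}^2\ge0$,
\[
\nF{X_S^TY_S}^2=\tr(MN)\le\nF{(M+N)/2}^2=\nF{P_{SS}}^2 .
\]
Write $\tr P_{SS}=j+\theta$, with $j$ an integer and $0\le\theta<1$. The eigenvalues of
$P_{SS}$ lie in $[0,1]$, so their squares sum to at most $j+\theta^2$. Convexity in
$\theta$ gives
\begin{equation}\label{eq:interp}
\nF{X_S^TY_S}\le(j+\theta^2)^{1/2}\le(1-\theta)\sqrt j+\theta\sqrt{j+1}.
\end{equation}

Order the leaves from left to right, so that each node is a run of consecutive leaves.
Give leaf $i$ a half-open interval of length $P_{ii}\le1$, and lay these intervals end to
end in that order. Let $\xi$ be uniform on $[0,1)$, and let $L$ be the set of leaves
whose interval meets $\xi+\mathbb Z$. No interval contains two such points, and
$|L|\le n$.

The intervals of $S$ form one interval of length $j+\theta$. Hence $|S\cap L|$ equals
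$j+1$ with probability $\theta$ and equals $j$ otherwise. The right side of
\eqref{eq:interp} is therefore $\Ex\,|S\cap L|^{1/2}$. Summing over $S$ and using
\eqref{eq:w} completes the proof.
\end{proof}

The third lemma analyzes $k$ steps, assuming only a bound on $\nt{Q_{k-1}}$. Its identity
\eqref{eq:off} is the one used column by column in \cite{SBL06}. Here we estimate it for
the whole matrix at once. For $k=1$, the objects $Q_0$, $R_0$ and $s_1$ are empty, and
$y_1=0$, $\phi_1=0$.

\begin{lem}\label{lem:step}
Let $cu\le1/20$, $\nt{A_k}\le1$ and $t_1=\dots=t_k=\tau\in[0,1/10]$. Suppose that
$k-1$ steps have been completed and $\nt{Q_{k-1}}\le\sqrt2$. Put $\bar R=(R_{k-1},s_k)$.
Let $\rho=r_{kk}^2$ if $\psi_k>\phi_k$, and $\rho=\psi_k^2-\phi_k^2\le0$ otherwise. Then
\begin{equation}\label{eq:E}
E=\bar R^T\bar R+\rho e_ke_k^T-A_k^TA_k-\tau I\quad\text{satisfies}\quad
\nt E\le(c-7w')u .
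\end{equation}
If $\rho>0$, then $\nt{R_k}\le1.1$, the residual $\Delta_k=Q_kR_k-A_k$ satisfies
$\nF{\Delta_k}\le3w'u$, and
\begin{equation}\label{eq:Z}
R_k^T(I-Q_k^TQ_k)R_k=\tau I+Z,\qquad \nt Z\le cu .
\end{equation}
\end{lem}

\begin{proof}
We use induction on $k$. For $k>1$ the hypotheses also hold at step $k-1$, which did not
break down. So $\nt{R_{k-1}}\le1.1$ and $\nF{\Delta_{k-1}}\le3w'u$. For $k=1$ these
statements are vacuous.

Let $G$ be the $(k-1)\times k$ matrix with $g_{ij}=r_{ij}-q_i^Ta_j$ for $i<j$ and zeros
elsewhere. By Lemma~\ref{lem:sum}, $|G|\le1.02u\sum_S|X_S^TY_S|$ entrywise, where
$X=Q_{k-1}$ and $Y=A_k$. Lemma~\ref{lem:tree} then gives
\begin{equation}\label{eq:G}
\nF G\le1.02wu\nt{Q_{k-1}}\nt{A_k}\le1.45wu\le0.02 .
\end{equation}
In particular, $\nt{s_j}^2\le(\sqrt2+0.02)^2\le2.1$ for $j\le k$.

We first prove \eqref{eq:E}. For $i<j\le k$,
\[
(\bar R^T\bar R)_{ij}=\sum_{l\le i}r_{li}(q_l^Ta_j+g_{lj})
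=(Q_{k-1}R_{k-1}e_i)^Ta_j+(R_{k-1}^TG)_{ij},
\]
and therefore
\begin{equation}\label{eq:off}
E_{ij}=(\Delta_{k-1}^TA_k+R_{k-1}^TG)_{ij}.
\end{equation}
Since $E$ is symmetric, its off-diagonal part has Frobenius norm at most
\[
\sqrt2\,(3w'+1.1\cdot1.45w)u\le(2.3w+4.3w')u .
\]

For the diagonal, let $\theta_N$ denote a number with $|\theta_N|\le(1+u)^N-1$. This is
at most $1.03Nu$ when $Nu\le1/20$. The sums in $\psi_j$ and $\phi_j$ have nonnegative
terms, so
\[
\psi_j^2=(\nt{a_j}^2+\tau)(1+\theta_{h+4}),\qquad
\phi_j^2=\nt{s_j}^2(1+\theta_{h'+3}).
\]
Also $r_{jj}^2=(\psi_j^2-\phi_j^2)(1+\theta_8)$, and $\rho$ has the same form. Thus
\[
|E_{jj}|\le1.03\,[\,1.1(h+12)+2.1(h'+11)\,]\,u\le(1.2w+2.2w'+35)u .
\]
The two parts together give $\nt E\le(3.5w+6.5w'+35)u$, which implies \eqref{eq:E}.

Now suppose $\rho>0$. Then $R_k^TR_k=\bar R^T\bar R+\rho e_ke_k^T$, so
$\nt{R_k}^2\le1+\tau+cu\le1.15$. Write $y_j=Q_{j-1}s_j+f_j$ and $F=(f_1,\dots,f_k)$. At a
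node $S$ of $T'$, the exact partial sums of $y_1,\dots,y_k$ form the product of the
columns of $Q_{k-1}$ indexed by $S$ and the corresponding rows of the strictly upper
triangular part of $R_k$. Each such row has norm at most $\nt{R_k}$. The product
therefore has Frobenius norm at most $|S|^{1/2}\nt{Q_{k-1}}\nt{R_k}$, and
Lemma~\ref{lem:sum} gives
\begin{equation}\label{eq:F}
\nF F\le1.02w'u\nt{Q_{k-1}}\nt{R_k}\le1.6w'u\le0.01 .
\end{equation}

The subtraction and the division yield $q_jr_{jj}=(I+\Theta_j)(a_j-y_j)$, with $\Theta_j$
diagonal and $\nt{\Theta_j}\le2.01u$. Column $j$ of $\Delta_k$ is thus
$\Theta_j(a_j-y_j)-f_j$. Since $\nt{Q_{j-1}}^2\le2$, we have
$\nt{I-Q_{j-1}Q_{j-1}^T}\le1$. Hence
\[
\nt{a_j-y_j}\le\nt{(I-Q_{j-1}Q_{j-1}^T)a_j}+\sqrt2\,\nF G+\nF F\le1.05,
\]
and $\nF{\Delta_k}\le(2.12\sqrt n+1.6w')u\le3w'u$.

Finally, $Z=E-A_k^T\Delta_k-\Delta_k^TA_k-\Delta_k^T\Delta_k$, so
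\[
\nt Z\le(c-7w')u+6w'u+9(w'u)^2\le cu .\qedhere
\]
\end{proof}

Only \eqref{eq:G} and \eqref{eq:F} use the assumption of common trees. For unrelated
orders, Lemma~\ref{lem:sum} gives $|G|\le1.02mu|Q_{k-1}|^T|A_k|$ and
$\nF F\le1.02nu\nF{Q_{k-1}}\nF{R_k}$. These imply \eqref{eq:G} and \eqref{eq:F} with
$w=mn$ and $w'=n^2$, and the inequalities at the start of the appendix still hold. This
justifies Remark~\ref{rem:orders}.

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:shift}]
Let $D=\operatorname{diag}(d_k)$. Replace $a_k$ by $a_k/d_k$ and $t_k$ by $t_k/d_k^2$,
and keep every relative error $\delta$ unchanged. Then $Q$ is unchanged and $R$ becomes
$RD^{-1}$. Since the lemmas use only the model \eqref{eq:model}, we may assume $D=I$ and
$\nt A\le1$. The shifts now have a common value $\tau$, which is $0$ in
Theorem~\ref{thm:main} and $2cu\le1/10$ in Theorem~\ref{thm:shift}. In either case
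\[
\mu=\smin(A)^2+\tau\ge2cu .
\]

We show by induction that step $k$ is completed and that $\nt{Q_k}\le\sqrt2$. If this
holds for $k-1$, then \eqref{eq:E} and $\smin(A_k)\ge\smin(A)$ give
\[
\bar R^T\bar R+\rho e_ke_k^T\succeq(\mu-cu)I\succ0 .
\]
The matrix $\bar R$ has more columns than rows, so it has a nonzero null vector. This
forces $\rho>0$. Thus step $k$ is completed, and $\nt{R_k^{-1}}^2\le1/(\mu-cu)$. By
\eqref{eq:Z},
\[
I-Q_k^TQ_k=R_k^{-T}(\tau I+Z)R_k^{-1},\qquad
\nt{I-Q_k^TQ_k}\le\frac{\tau+cu}{\mu-cu}.
\]
If $\tau=0$, the last quantity is at most $2cu\kappa^2\le1$, so $\nt{Q_k}\le\sqrt2$. If
$\tau=2cu$, then $\tau I+Z\succ0$, so $\nt{Q_k}\le1$. This closes the induction.

At $k=n$ we have both orthogonality bounds, and Lemma~\ref{lem:step} supplies the
residual and normal equations bounds. Inequality \eqref{eq:nR} follows from
$|\nt R-1|\le|\nt R^2-1|\le cu$.

It remains to treat $\kappa=\kappa_2(R)$, with $\tau=0$ and completion assumed. If
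$\nt{Q_{k-1}}\le\sqrt2$, apply Lemma~\ref{lem:step} to $A_k/\nt{A_k}$. It gives
$\nt{R_k}^2\ge(1-cu)\nt{A_k}^2$ and
\[
\nt{I-Q_k^TQ_k}\le cu\nt{A_k}^2\nt{R_k^{-1}}^2\le\frac{cu\,\kappa_2(R_k)^2}{1-cu}
\le2cu\kappa^2\le1 .
\]
Here $\kappa_2(R_k)\le\kappa_2(R)$, because $R_k$ and $R_k^{-1}$ are submatrices of $R$
and $R^{-1}$. The induction closes again, and the other bounds follow as before.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We build $2p$ well conditioned columns on which the errors accumulate, and then add a
column that magnifies them. Let $p=\lfloor(n-1)/2\rfloor$ and $w_p=w(T,p)$. Since
$n\le4p$ and the square root is subadditive, $w_p\le w\le4w_p$.

Let $X$ consist of the $p$ coordinate vectors of a maximizing set for $w_p$, and let $Y$
consist of $p$ other coordinate vectors. For orthogonal matrices $U$ and $V$ of order
$p$, set
\[
B=\bigl(XU,\ (X+Y)V\bigr),\qquad M_S=U^TX_S^TX_SV .
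\]
The eigenvalues of $B^TB$ are $(3\pm\sqrt5)/2$. As $X_S^TY_S=0$, the $M_S$ are the exact
partial sums in the product $(XU)^T(X+Y)V$, and $\sum_S\nF{M_S}=w_p$.

First we choose $U$ and $V$. Let $g,g'$ be independent standard Gaussian vectors in
$\mathbb R^p$, and let $x,y$ be their directions. For any $p\times p$ matrix $M$,
\[
p\,\Ex|x^TMy|\ge\Ex|g^TMg'|=\sqrt{2/\pi}\;\Ex\nt{Mg'}\ge(2/\pi)\nF M .
\]
The first step uses $(\Ex\nt g)^2\le p$. The last follows from the singular value
decomposition and Jensen's inequality. Averaging over independent Haar distributed $U$
and $V$ shows that we can fix them so that
\begin{equation}\label{eq:flat}
\sum_S\sum_{i,j}|(M_S)_{ij}|\ge(2/\pi)\,p\,w_p .
\end{equation}

Next we choose the errors. Run CGS--P on $B$ with every $\delta$ equal to zero, except in
the inner products that give $r_{i,p+j}$ for $i,j\le p$. In those, take
$\delta_S=u\operatorname{sign}(M_S)_{ij}$. Then $Q_p=XU$ and $R_p=I$. By
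Lemma~\ref{lem:sum} and \eqref{eq:flat}, the $p\times p$ matrix $\Gamma$ of the errors in
these inner products satisfies
\[
\one^T\Gamma\one/p\ge0.6\,w_pu,\qquad \nF\Gamma\le1.02\,w_pu\le0.02 .
\]
All $2p$ steps are completed. To see this, apply Theorem~\ref{thm:main} to $B$ extended
by unused coordinate vectors, for which $\kappa_2^2<7$.

We have $Q_{2p}R_{2p}=B$ exactly, and the upper right block of $R_{2p}$ is
$C=U^TV+\Gamma$. The matrix $E=R_{2p}^TR_{2p}-B^TB$ has zero diagonal, and by
\eqref{eq:off},
\[
E=\begin{pmatrix}0&\Gamma\\ \Gamma^T&N\end{pmatrix},
\]
where $N$ agrees with $C^T\Gamma$ above the diagonal. Thus
$\nF N\le\sqrt2\,\nt C\nF\Gamma\le1.5\,w_pu$. For $x=p^{-1/2}(\one;-0.4\,\one)$ we get
\[
x^TEx\le(-0.8\cdot0.6+0.16\cdot1.5)\,w_pu=-0.24\,w_pu .
\]
Therefore $\nt{R_{2p}x}^2\le\nt{Bx}^2\le1.4^2+0.4^2=2.12$. Since
$\nt{Q_{2p}R_{2p}x}^2=\nt{R_{2p}x}^2-x^TEx$, it follows that
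\[
\lambda:=\nt{Q_{2p}}^2-1\ge\frac{0.24}{2.12}\,w_pu\ge\frac{wu}{36}.
\]

Let $z$ be a unit left singular vector of $Q_{2p}$ for its largest singular value. It
lies in the range of $B$. Let $b$ be an unused coordinate vector, put $\epsilon=8/K\le1$,
and append the column $a=z+\epsilon b$ to $B$. If $n=2p+2$, append one more unused
coordinate vector, which is orthogonal to all other columns. Call the result $A$.

We have $\nt A^2\le\nt B^2+\nt a^2\le4.62$. If $\nt{By+\xi a}=1$, then
$|\xi|\le1/\epsilon$ and $\nt y\le1.62(1+1/\epsilon)$. Hence
$\smin(A)\ge\epsilon/3.4$, and $\kappa_2(A)\le8/\epsilon=K$.

Perform the remaining steps exactly. In step $2p+1$ we have $\psi^2=1+\epsilon^2$ and
$\phi^2=1+\lambda$. Breakdown occurs precisely when $\epsilon^2\le\lambda$, and this holds
if $wuK^2\ge2304$. By Theorem~\ref{thm:main}, it cannot occur if $2cuK^2\le1$.

In the absence of breakdown, the diagonal entry has square $\epsilon^2-\lambda$, while
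$v_{2p+1}$ has the component $\epsilon$ along $b$. Thus
\[
\nt{I-Q^TQ}\ge\nt{q_{2p+1}}^2-1\ge\frac{\lambda}{\epsilon^2}\ge\frac{wuK^2}{2304}.
\]
Finally, $\Gamma$ is a submatrix of $R^TR-A^TA$, so
\[
\nt{R^TR-A^TA}\ge\nt\Gamma\ge0.15\,wu\ge\frac{wu}{31}\nt A^2 .\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{CLMO24} E.~Carson, K.~Lund, Y.~Ma, E.~Oktay.
Reorthogonalized Pythagorean variants of block classical Gram--Schmidt.
arXiv:2405.01298, 2024.

\bibitem{CLR21} E.~Carson, K.~Lund, M.~Rozlo\v zn\'{\i}k.
The stability of block variants of classical Gram--Schmidt.
SIAM J. Matrix Anal. Appl. 42:1365--1380, 2021.

\bibitem{FKNYY20} T.~Fukaya, R.~Kannan, Y.~Nakatsukasa, Y.~Yamamoto, Y.~Yanagisawa.
Shifted Cholesky QR for computing the QR factorization of ill-conditioned matrices.
SIAM J. Sci. Comput. 42:A477--A503, 2020.

\bibitem{Gir05} L.~Giraud, J.~Langou, M.~Rozlo\v zn\'{\i}k, J.~van den Eshof.
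Rounding error analysis of the classical Gram--Schmidt orthogonalization process.
Numer. Math. 101:87--100, 2005.

\bibitem{HI22} E.~Hallman, I.~C.~F. Ipsen.
Precision-aware deterministic and probabilistic error bounds for floating point summation.
arXiv:2203.15928, 2022.

\bibitem{Hig02} N.~J. Higham.
\emph{Accuracy and Stability of Numerical Algorithms}, 2nd ed. SIAM, Philadelphia, 2002.

\bibitem{Lau61} P.~L\"auchli.
Jordan-Elimination und Ausgleichung nach kleinsten Quadraten.
Numer. Math. 3:226--240, 1961.

\bibitem{LL14} B.~R. Lowery, J.~Langou.
Stability analysis of QR factorization in an oblique inner product.
arXiv:1401.5171, 2014.

\bibitem{Mad49} W.~G. Madow.
On the theory of systematic sampling, II.
Ann. Math. Statist. 20:333--354, 1949.

\bibitem{RTSK12} M.~Rozlo\v zn\'{\i}k, M.~T\r{u}ma, A.~Smoktunowicz, J.~Kopal.
Numerical stability of orthogonalization methods with a non-standard inner product.
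BIT 52:1035--1058, 2012.

\bibitem{Sao26} P.~Sao, N.~Miniskar, P.~Valero-Lara, K.~Teranishi, S.~Seal.
A second-moment theory for floating-point reduction trees.
arXiv:2607.18758, 2026.

\bibitem{SBL06} A.~Smoktunowicz, J.~L. Barlow, J.~Langou.
A note on the error analysis of classical Gram--Schmidt.
Numer. Math. 105:299--313, 2006. arXiv:math/0606258.

\bibitem{YNYF15} Y.~Yamamoto, Y.~Nakatsukasa, Y.~Yanagisawa, T.~Fukaya.
Roundoff error analysis of the CholeskyQR2 algorithm.
Electron. Trans. Numer. Anal. 44:306--326, 2015.

\end{thebibliography}
\end{document}
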